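\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Short Proofs for the Formation of Stable Strategic Networks with Desired Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When strategic agents join a network one at a time, the prices of links and of entry can dictate its topology. Dhamal and Narahari gave conditions under which their recursive model, with myopic agents and intermediation rents, yields only stars, complete graphs, bipartite Tur\'an graphs, 2-stars, or (from a prescribed base graph) $k$-stars. Their proofs compare utilities over many types of nodes and sizes of networks. We obtain the conditions from (1) a lower bound on the value of a link, (2) an upper bound for a link between nodes with nested neighborhoods, and (3) a formula for the entrant's choice. We cover the published parameter ranges in full, except for one endpoint of the 2-star range. There the published claim can fail, and we determine exactly when it holds. We also replace their max-flow construction for the graph edit distance to a $k$-star by an explicit formula. For fixed $k$ and $\mu$ nodes, this lowers the running time from $O(\mu^{k+2})$ to $O(\mu^{k+1})$.
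\end{abstract}

\section{Introduction}

A link in a social network gives its two ends access to each other and to the rest of the network, and it costs both of them something to keep. Agents who weigh these effects add some links and drop others until none of them can do better. A planner who cannot impose links may still be able to steer this process by setting the costs. The usual notion of a resting point is due to Jackson and Wolinsky~\cite{JW}. Write $u_i(g)$ for the utility of node $i$ in network $g$, and let
\[
\Delta_i(ij)=u_i(g+ij)-u_i(g-ij)
\]
be the {\em value} of link $ij$ to node $i$, whether or not this link is present in $g$.

\begin{definition}
A network $g$ is {\em pairwise stable} if\\
(a) every link of $g$ has nonnegative value to both of its ends, and\\
(b) every absent link with positive value to one end has negative value to the other.
\end{definition}

The main result of Dhamal and Narahari~\cite[Propositions 1--5]{DN} is a list of conditions on costs and benefits, under which a growing network has a prescribed topology each time it becomes pairwise stable. This paper gives a short, self-contained proof of that result in the same model, and corrects it at one boundary value.

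\section{Motivation}

The topologies in question are the star, the complete graph, the {\em bipartite Tur\'an graph}, and the {\em $k$-star}. A bipartite Tur\'an graph is a complete bipartite graph whose sides differ in size by at most one. A $k$-star consists of a clique of $k$ centers, each with at least one leaf attached, the numbers of leaves at any two centers differing by at most one.

The conditions for these topologies are brief, but their derivations are long. The proof for the bipartite Tur\'an graph in~\cite{DN} uses four types of nodes and nineteen scenarios. Most scenarios split further by the size of the network or the degree of the entrant, and the computations for many small networks are omitted. The star, the 2-star, and the general $k$-star are each derived separately. One would like an argument that can be checked in full and that shows where the thresholds come from.

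\section{Relevant Work}

Jackson and Wolinsky~\cite{JW} introduce the connections model, in which benefits decay with distance. Watts~\cite{Watts} studies its myopic dynamics, and Jackson and Watts~\cite{JWatts} introduce improving paths. Goyal and Vega-Redondo~\cite{GV} let essential intermediaries collect rents.

Dhamal and Narahari~\cite{DN} combine these ingredients with sequential entry and an entry fee. The model and the sufficient conditions below are theirs. Preliminary versions appear in~\cite{DNpre,DNwine}, and the results are presented again in Dhamal's thesis~\cite{Thesis}. We know of no proofs besides theirs. The monotonicity in our Lemma~\ref{lem:lower} is standard in the absence of rents. With rents, it is observed in~\cite[Appendix A]{DN} in order to bound the diameter; we prove it again and use it for deletions as well. The main new step is Lemma~\ref{lem:upper}. It applies to rents the familiar fact that a path can bypass a node whose neighbors are all adjacent to the preceding node.

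For the graph edit distance, the idea of enumerating the centers and maximizing the number of retained links is from~\cite{DN}. Limmer and Kriege~\cite{LK} record the general identity between edit distance and common edges. Guessing the image of a small vertex cover is a standard device in common subgraph problems (see, for instance,~\cite{ABS}), and splitting a node into slots is standard in matching theory. The only outside result we use is K\H{o}nig's theorem~\cite{Konig}, and only for the edit distance.

\section{Contributions of this Paper}

\begin{itemize}
\item We prove three short lemmas about a single link. They hold for networks of every size, and they replace the comparisons of total utilities. (Section~\ref{sec:model})
\item We deduce Propositions 1--5 of~\cite{DN}, with one necessary correction: an endpoint included in their Proposition 4(ii) is valid if and only if $\gamma\geq (b_2-b_3)/(3b_2-2b_3)$. The evolution of the bipartite Tur\'an graph reduces to two scenarios, and all $k$-stars with $k\geq2$ are treated together. (Section~\ref{sec:analysis})
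\item We prove the algorithmic result of~\cite{DN}, their Theorem 3, without constructing a flow network. For fixed $k$, the time bound improves by a factor of the number of nodes. (Section~\ref{sec:ged})
\end{itemize}

\section{The Model}
\label{sec:model}

Sections~\ref{sec:dyn} and~\ref{sec:util} restate the model of~\cite{DN}.

\subsection{Formation and Evolution of the Network}
\label{sec:dyn}

The network starts as a single node, unless a base graph is specified. Whenever it is pairwise stable, a new node may propose one link to an existing node $t$, paying a one-time fee $c_0d_t$, where $d_t$ is the current degree of $t$. Node $t$ accepts unless its utility would fall. The entrant picks an accepting node that maximizes its own utility net of the fee, and enters if this net utility is positive.

The network then evolves by {\em moves}. In a move, a node deletes a link of negative value to itself, or adds a link of positive value to itself and nonnegative value to the other end. Thus a network is pairwise stable exactly when no move is available.

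We call a topology the {\em unique resulting topology} if every new node enters and, after each entry, every maximal sequence of moves is finite and ends in a network of that topology. In~\cite{DN}, randomly selected nodes make their best available moves. This is covered, since our statements hold for all sequences of moves.

\subsection{The Utility Model}
\label{sec:util}

The parameters are the benefits $b_1>b_2>\cdots>0$ (with $b_\infty=0$), the link cost $c$, the entry factor $c_0$, and the rent fraction $\gamma\in[0,1)$. Put
\[
a=b_1-c,\qquad \theta=1-\gamma .
\]
Let $N(i)$ be the set of neighbors of $i$, and $l(y,z)$ the distance between $y$ and $z$. The set $E(y,z)$ of {\em essential} nodes consists of the nodes other than $y,z$ that lie on every path from $y$ to $z$; it is empty if there is no such path. The benefit that $y$ keeps from $z$, and the rent that $i$ collects from this pair, are
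\[
v(y,z)=\begin{cases} b_{l(y,z)} & \text{if } E(y,z)=\emptyset,\\ \theta b_{l(y,z)} & \text{otherwise,}\end{cases}
\qquad
r_i(y,z)=\begin{cases} \frac{2\gamma b_{l(y,z)}}{|E(y,z)|} & \text{if } i\in E(y,z),\\ 0 & \text{otherwise.}\end{cases}
\]
Apart from the entry fee, the utility of $i$ is
\[
u_i=-c\,d_i+\sum_{w\neq i}v(i,w)+\sum_{\{y,z\}}r_i(y,z).
\]

\subsection{The Value of a Link}

Let unprimed quantities refer to the network without link $ij$, and primed ones to the network with it. Then
\begin{equation}
\label{eq:delta}
\Delta_i(ij)=a-v(i,j)+\sum_{w\neq i,j}\big[v'(i,w)-v(i,w)\big]+\sum_{\{y,z\}}\big[r_i'(y,z)-r_i(y,z)\big].
\end{equation}

\begin{lemma}
\label{lem:lower}
Every bracket in Equation~(\ref{eq:delta}) is nonnegative. Hence $\Delta_i(ij)\geq a-b_{l(i,j)}$, the distance being measured without link $ij$.
\end{lemma}
\begin{proof}
A disconnected pair contributes zero before the link is added. For a connected pair, the link can only reduce the distance and shrink the essential set. Node $i$ never leaves an essential set, since every new path passes through $i$.
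\end{proof}

In particular, if $a>0$, a bridge has positive value to both ends. So bridges are never deleted, and the network stays connected.

For the upper bound, define the nonincreasing function
\[
T(s)=\theta b_2-s\gamma(2b_2-b_3).
\]

\begin{lemma}
\label{lem:upper}
Let $i,j$ be distinct nonadjacent nodes of a connected network, with $N(j)\subseteq N(i)$. Let $Y=\{y: i\in E(j,y)\}$ be the set of nodes that $i$ separates from $j$, and suppose that $Y\subseteq N(i)$. Then
\[
\Delta_i(ij)\leq a-T(|Y|),
\]
with equality if $j$ is a leaf.
\end{lemma}
\begin{proof}
If a path uses the new link and $j$ is not one of its ends, then it has consecutive nodes $i,j,w$ with $w\in N(j)\subseteq N(i)$. Skipping $j$ gives a shorter, old path on a subset of its nodes. So all pairs not containing $j$ keep their distances and essential sets. Since essential sets do not grow, the only brackets in Equation~(\ref{eq:delta}) that can be nonzero are the rents from pairs $\{j,y\}$ with $y\in Y$.

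We have $l(i,j)=2$, so $v(i,j)\geq\theta b_2$. For $y\in Y$ we have $l(j,y)=3$, so $|E(j,y)|\leq2$ and $r_i(j,y)\geq\gamma b_3$, whereas $r_i'(j,y)=2\gamma b_2$. This gives the bound. If $j$ is a leaf, its neighbor lies in $E(i,j)$ and in each $E(j,y)$, so both estimates are equalities.
\end{proof}

To describe entry, put
\[
\varepsilon=c_0-\theta(b_2-b_3),\qquad \eta=\theta(b_3-b_4).
\]
The {\em score} of a node $t$ is $\varepsilon d_t+\eta f_t$, where $f_t$ is the number of nodes at distance three from $t$.

\begin{lemma}
\label{lem:entry}
If $a>0$ and $c_0\leq\theta b_2$, a new node enters any connected network. If the diameter is at most three, it links to a node of least score.
\end{lemma}
\begin{proof}
The entry link is a bridge, so every node $t$ would accept it. As $t$ separates the entrant from all other nodes, the entrant's net utility would be
\[
a-c_0d_t+\theta\sum_{w\neq t}b_{l(t,w)+1}\;\geq\; a+d_t(\theta b_2-c_0)\;>\;0,
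\]
where $w$ ranges over the existing nodes. If there are $n$ existing nodes and the diameter is at most three, the left side equals $a+(n-1)\theta b_3-(\varepsilon d_t+\eta f_t)$.
\end{proof}

\section{Analysis of Relevant Topologies}
\label{sec:analysis}

\subsection{Sufficient Conditions for Unique Formation}

The propositions and corollaries are numbered as in~\cite{DN}. The hypotheses of each imply $a>0$ and $c_0\leq\theta b_2$. So throughout, the network is connected and every new node enters.

\begin{proposition}
\label{prop:star}
Suppose that $b_1-b_2+\gamma b_2\leq c<b_1$ and $c_0<\theta(b_2-b_3)$. Then the star is the unique resulting topology.
\end{proposition}
\begin{proof}
The hypotheses say that $0<a\leq T(0)$ and $\varepsilon<0$. The first makes every star pairwise stable: its links are bridges, and by Lemma~\ref{lem:upper} with $Y=\emptyset$, a link between two leaves has value $a-T(0)\leq0$ to both. By the second and Lemma~\ref{lem:entry}, a node entering a star links to a node of highest degree, which gives a star again.
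\end{proof}

The remaining results of this section are proved in Appendices~\ref{app:diam} to~\ref{app:kstar}.

\begin{proposition}
\label{prop:diam}
Let $d\geq1$, and suppose that $c<b_1-b_{d+1}$ and $c_0\leq\theta b_2$. Then every pairwise stable network that results has diameter at most $d$.
\end{proposition}

As in~\cite{DN}, this says that the evolution cannot stop at a larger diameter; it is not a convergence statement. For $d=1$, convergence holds as well.

\begin{corollary}
\label{cor:complete}
Suppose that $c<b_1-b_2$ and $c_0\leq\theta b_2$. Then the complete graph is the unique resulting topology.
\end{corollary}

\begin{proposition}
\label{prop:turan}
Suppose that $b_1-b_2+\gamma(3b_2-b_3)<c<b_1-b_3$ and $\theta(b_2-b_3)<c_0\leq\theta b_2$. Then the bipartite Tur\'an graph is the unique resulting topology.
\end{proposition}

The further hypothesis $\gamma<\frac{b_2-b_3}{3b_2-b_3}$ listed in~\cite{DN} says only that this range of $c$ is nonempty.

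\begin{proposition}
\label{prop:2star}
Let the network grow up to $\sigma\geq4$ nodes, and put $M=\lceil\frac{\sigma}{2}-1\rceil$ and $\lambda=M(2b_2-b_3)$. Suppose that $\theta(b_2-b_3)<c_0<\theta(b_2-b_4)$ and that one of the following holds:
\begin{enumerate}
\item[(i)] $\gamma<\min\big\{\frac{b_2-b_3}{\lambda-b_3},\frac{b_3}{b_2+b_3}\big\}$ and $b_1-b_3+\gamma(b_2+b_3)\leq c<b_1$;
\item[(ii)] $\frac{b_2-b_3}{\lambda-b_3}\leq\gamma<\min\big\{\frac{b_2}{\lambda+b_2},\frac{b_3}{b_2+b_3}\big\}$ and $b_1-b_2+\gamma b_2+\gamma\lambda<c<b_1$.
\end{enumerate}
Then the first three nodes form a path, and from the fourth node on, the 2-star is the unique resulting topology. At the endpoint $c=b_1-b_2+\gamma b_2+\gamma\lambda$ of (ii), this conclusion holds if and only if $\gamma\geq\frac{b_2-b_3}{3b_2-2b_3}$.
\end{proposition}

The statement in~\cite{DN} includes this endpoint unconditionally, although the derivation there, like the statement in~\cite{DNpre}, has a strict inequality. For a counterexample, take
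\[
(b_1,b_2,b_3,b_4)=(40,20,10,5),\quad \sigma=5,\quad \gamma=\tfrac15,\quad c=36,\quad c_0=10 .
\]
In the 2-star on five nodes, link the center that has two leaves to the leaf of the other center. The center's utility stays at $56$, while the leaf's rises from $36$ to $40$. So this 2-star is not pairwise stable.

Taking $\gamma=0$ in (i) removes the dependence on $\sigma$.

\begin{corollary}
Suppose that $\gamma=0$, $b_1-b_3\leq c<b_1$, and $b_2-b_3<c_0<b_2-b_4$. Then, from the fourth node on, the 2-star is the unique resulting topology.
\end{corollary}

\begin{proposition}
\label{prop:kstar}
Let $k\geq3$, and let the base graph be the $k$-star with one leaf at each center. Suppose that $\gamma=0$, $c=b_1-b_3$, and $b_2-b_3<c_0<b_2-b_4$. Then the $k$-star is the unique resulting topology.
\end{proposition}

\subsection{Intuition Behind the Conditions}

The lower bounds on $c$ in Propositions~\ref{prop:star}, \ref{prop:turan}, and~\ref{prop:2star}(ii) are $b_1-T(s)$ for $s=0$, $1$, and $M$, respectively. In each case, $s$ bounds the number of nodes from which a node could earn extra rent by forming an unwanted link. The conditions on $c_0$ are read off the score. For $\varepsilon<0$ the entrant seeks high degree, and for $\varepsilon>0$ it seeks low degree. The bound $\varepsilon<\eta$ keeps it away from the leaves of a $k$-star, which have low degree but are far from the leaves of other centers.

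\section{Computation of Graph Edit Distance}
\label{sec:ged}

When the conditions are perturbed, Dhamal and Narahari measure the departure from the desired topology as follows.

\begin{definition}
The {\em graph edit distance} between graphs $g$ and $h$ of equal order is the least number of links that must be added to or deleted from $g$ to obtain a copy of $h$.
\end{definition}

Their Theorem 3 computes the distance to a $k$-star on $\mu$ nodes in time $O(\mu^{k+2})$, for fixed $k$. It follows from the next result, proved in Appendix~\ref{app:ged}.

\begin{theorem}
\label{thm:ged}
Let $g$ have $\mu$ nodes and $\xi$ links, and let $h$ be a $k$-star on $\mu$ nodes whose centers have $m_1,\dots,m_k$ leaves. Their graph edit distance is
\[
\xi+\binom k2+\mu-k-2\max_{z}\bigg(e(Z)+\min_{I\subseteq\{1,\dots,k\}}\Big(\sum_{p\notin I}m_p+\Big|\bigcup_{p\in I}N(z_p)\setminus Z\Big|\Big)\bigg).
\]
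Here $z=(z_1,\dots,z_k)$ ranges over tuples of distinct nodes of $g$, $Z=\{z_1,\dots,z_k\}$, and $e(Z)$ counts the links of $g$ inside $Z$. For fixed $k$, the distance can be computed in time $O(\mu^{k+1})$.
\end{theorem}

\section{Conclusion}

We derived the formation conditions of Dhamal and Narahari from two bounds on the value of a link and one formula for entry. A link between nodes with nested neighborhoods affects very few terms of the utility of the better connected end, and this removes most of the case analysis. The same computation identifies three of the cost thresholds as values of one function, and settles the endpoint at which the published 2-star condition can fail. We also gave a formula for the edit distance to a $k$-star. We did not revisit the necessary conditions, welfare estimates, or simulations of~\cite{DN}.

\appendix
\numberwithin{equation}{section}
\section*{APPENDIX}

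\section{Proof of Proposition~\ref{prop:diam} and Corollary~\ref{cor:complete}}
\label{app:diam}

\begin{proof}
By Lemma~\ref{lem:lower}, a link between nodes at distance more than $d$ has value at least $a-b_{d+1}>0$ to both. So a pairwise stable network has no such pair. When $d=1$, the lemma shows that every link, present or absent, has value at least $a-b_2>0$ to both ends. Hence every move adds a link, and the moves stop exactly at the complete graph.
\end{proof}

\section{Proof of Proposition~\ref{prop:turan}}
\label{app:turan}

\begin{proof}
The hypotheses give $b_3<a<T(1)$ and $\varepsilon>0$. The first two nodes form a single link, which is stable. Suppose that a node $x$ enters a bipartite Tur\'an graph $K$ with at least two nodes. By Lemma~\ref{lem:entry}, it links to a node of least degree. Call the side of that node $P$ and the other side $Q$, so that $|Q|\leq|P|\leq|Q|+1$.

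Consider any network $g$ obtained from $K$ by joining $x$ to a nonempty set $S\subseteq P$. It is connected and bipartite, with sides $P$ and $Q\cup\{x\}$.

\step{A link across the sides has positive value to both ends:}
Without that link, its ends are at distance at least three, since the network is bipartite. By Lemma~\ref{lem:lower}, its value is at least $a-b_3>0$.

\step{A link within a side has negative value to one end:}
The neighborhoods on one side are $Q$ or $Q\cup\{x\}$, and on the other they are $P$ or, for $x$, the subset $S$. So the ends can be named $i,j$ with $N(j)\subseteq N(i)$ and $i\neq x$. Let $Y$ be the set of nodes that $i$ separates from $j$.
\begin{itemize}
\item If $K-i$ is connected, then $Y=\emptyset$ unless $S=\{i\}$. In that case $j\neq x$, as $j$ is not adjacent to $i$, and so $Y=\{x\}$.
\item If $K-i$ is disconnected, then $Q=\{i\}$ and $|P|=2$. So $j=x$ and $Y=P\setminus S$.
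\end{itemize}
Thus $Y$ is empty or consists of one neighbor of $i$, and Lemma~\ref{lem:upper} gives $\Delta_i(ij)\leq a-T(1)<0$.

\medskip
Hence the moves available in $g$ are precisely the additions of links from $x$ to $P\setminus S$. Starting from $|S|=1$, the evolution stops after $|P|-1$ moves, at the complete bipartite graph with sides of sizes $|P|$ and $|Q|+1$. These differ by at most one, which completes the induction.
\end{proof}

\section{Proof of Propositions~\ref{prop:2star} and~\ref{prop:kstar}}
\label{app:kstar}

\begin{proof}
Take $k=2$ for Proposition~\ref{prop:2star}, and leave its endpoint aside for now. Both propositions assume $0<\varepsilon<\eta$, and both imply
\begin{equation}
\label{eq:cond}
0<a\leq\theta b_3-(k-1)\gamma b_2,\qquad a<T(m),
\end{equation}
for $0\leq m\leq M$ when $k=2$, and for all $m\geq0$ when $k\geq3$. For $k\geq3$, this holds because $\gamma=0$ and $a=b_3<b_2=T(m)$. For $k=2$, case (i) assumes the first upper bound on $a$, and case (ii) assumes $a<T(M)$. The other bound follows in each case, since
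\[
T(M)-(\theta b_3-\gamma b_2)=b_2-b_3-\gamma(\lambda-b_3)
\]
is positive in (i) and nonpositive in (ii). Note that a center of a 2-star on at most $\sigma$ nodes has at most $M$ leaves.

For $k=2$, the networks on two and three nodes are stars. They are stable as in Proposition~\ref{prop:star}, since $0<a\leq T(0)$. As $\varepsilon>0$, the fourth node links to an end of the three-node path, giving a 2-star. For $k\geq3$, the process starts at a $k$-star. So it suffices to prove the next two claims.

\step{Entry into a $k$-star gives a $k$-star:}
Let $m\geq1$ be the least number of leaves at a center. A center with $m$ leaves has score $\varepsilon(k-1+m)$, and a center with more leaves has a higher score. A leaf has at least $(k-1)m\geq k-2+m\geq1$ nodes at distance three, so its score is at least
\[
\varepsilon+\eta(k-2+m)>\varepsilon(k-1+m).
\]
By Lemma~\ref{lem:entry}, the entrant links to a center with the fewest leaves.

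\step{The $k$-star is pairwise stable:}
Bridges are never deleted, so four kinds of links $ij$ remain.
\begin{enumerate}
\item {\em Two leaves of one center.} By Lemma~\ref{lem:upper} with $Y=\emptyset$, the value is $a-T(0)<0$.
\item {\em A center $i$ with $m$ leaves, and a leaf $j$ of another center.} Lemma~\ref{lem:upper} applies with $Y$ the set of leaves of $i$, and gives $\Delta_i(ij)=a-T(m)<0$.
\item {\em Leaves of different centers.} The link brings $i$ closer to no node but $j$. It earns $i$ no rent, as the network without $i$ is connected. It gives $i$ two internally disjoint paths to each of the $k-1$ centers other than its own, while every leaf other than $i,j$ remains separated from $i$ by that leaf's center. So the value to $i$, and likewise to $j$, is $a-\theta b_3+(k-1)\gamma b_2$, which is at most zero by~(\ref{eq:cond}).
\item {\em Two centers, when $k\geq3$.} Here $\gamma=0$ and $a=b_3$. Without the link, $j$ is at distance two from $i$, and a leaf of $j$ is at distance three. By Lemma~\ref{lem:lower}, we may keep only that leaf's bracket in Equation~(\ref{eq:delta}), so $\Delta_i(ij)\geq a-b_2+(b_2-b_3)=0$. The same holds for $j$.
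\end{enumerate}
So no link is added or deleted.

\step{The endpoint of Proposition~\ref{prop:2star}(ii):}
Now $a=T(M)>0$ and $\gamma>0$, so~(\ref{eq:cond}) still holds for $m<M$. The only change is in item~2, where a center $i$ with $M$ leaves has $\Delta_i(ij)=0$. Adding this link is therefore a move exactly when $\Delta_j(ij)>0$. For the leaf $j$, the only nonzero brackets in Equation~(\ref{eq:delta}) come from the $M$ leaves of $i$, each of which yields $\theta b_2$ in place of $\theta b_3$. Hence
\[
\Delta_j(ij)=a-\theta b_2+M\theta(b_2-b_3)=M\big(b_2-b_3-\gamma(3b_2-2b_3)\big).
\]
If this is nonpositive, every 2-star on at most $\sigma$ nodes is stable, and the conclusion stands. If it is positive, the 2-star on $\sigma$ nodes, which has a center with $M$ leaves, is not stable, and the conclusion fails.
\end{proof}

\section{Proof of Theorem~\ref{thm:ged}}
\label{app:ged}

\begin{proof}
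A copy of $h$ on the nodes of $g$ has $\binom k2+\mu-k$ links. If it shares $q$ links with $g$, reaching it takes $\xi+\binom k2+\mu-k-2q$ edits. So we maximize $q$.

Fix the centers $z_1,\dots,z_k$, where $z_p$ is to receive $m_p$ leaves. The clique contributes $e(Z)$ shared links. Give each $z_p$ a set of $m_p$ slots, and form a bipartite graph $B$ by joining each slot of $z_p$ to every node of $N(z_p)\setminus Z$. A copy of $h$ with these centers is given by a bijection between the slots and the nodes outside $Z$, and its shared leaf links form a matching in $B$. Conversely, every matching in $B$ extends to such a bijection. So the best $q$ for these centers is $e(Z)$ plus the size of a largest matching in $B$.

K\H{o}nig's theorem~\cite{Konig} states that in a finite bipartite graph, a largest matching and a smallest vertex cover have the same size. A set covers $B$ exactly when, for each $p$, it contains all of $N(z_p)\setminus Z$ or all slots of $z_p$. Choosing the first option for $p\in I$ and the second for $p\notin I$ gives the inner minimum in the formula.

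Finally, there are at most $\mu^k$ tuples $z$ and $2^k$ sets $I$, and each term can be read from the adjacency matrix in time $O(k\mu)$. The total is $O(k2^k\mu^{k+1})$.
\end{proof}

\end{document}
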